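# Which Hilbert Spaces Lie on a Neural Hilbert Ladder?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural Hilbert ladder (NHL) theory of Chen (2024) describes the function space of a deep network as a union of reproducing kernel Hilbert spaces (RKHSs), one for each setting of the hidden layers, and assigns a price to each. We ask which Hilbert spaces have a finite price, and whether the union contains any others. We consider ReLU networks on the sphere $\mathbb S^{d-1}$. First, we show that a rotation-invariant RKHS lies on some ladder exactly when it embeds in the Sobolev space $H^{(d+2)/2}$, and that its least price over all depths is equivalent to the norm of this embedding. The main step is a sharp estimate in convex geometry: the degree-$k$ spherical harmonic component of any support function has norm $O(k^{-2})$. Second, we show that every RKHS contained in the two-layer function space lies on a single ladder. Third, for $d\ge3$, we construct an RKHS that is contained in the three-layer function space but lies on no ladder of any height. In particular, the worst-case cost of even spherical harmonics is reduced by depth and feature learning together, but by neither alone.

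## 1. Introduction

Once the hidden layers of a neural network (NN) are fixed, its output layer ranges over an RKHS. Chen (2024) developed this observation into a theory of NNs of unlimited width. The hidden layers generate a ladder of RKHSs, each ladder has a price that generalizes the product of the Frobenius norms of the weights, and the function space $\mathcal F^{(L)}$ of $L$-layer NNs is the union of the top rungs of all $L$-level ladders of finite price.

Later work has mainly studied such unions, and much less is known about the rungs. For Gaussian random weights, a deep ReLU kernel has the same RKHS as a shallow one, up to parity (Bietti and Bach, 2021). This is commonly regarded as a limitation of random weights. One might expect well-chosen deep features to provide a richer kernel, and this expectation is also the reason for freezing a pretrained network and fitting only its last layer.

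We therefore study two questions:

- *Which RKHSs lie on a ladder, and does depth lower their price?*
- *If every function of an RKHS lies on some ladder, does one ladder hold them all?*

We answer the first for all rotation-invariant spaces on $\mathbb S^{d-1}$ and settle the second for $d\ge 3$. With $s=(d+2)/2$, our results are as follows.

i. *Spectral bound:* At any depth, a function of unit NHL complexity has a degree-$k$ harmonic component of norm $O(k^{-2})$. A single neuron attains this rate.

ii. *Classification:* A rotation-invariant RKHS with eigenvalues $\lambda_k$ has least price of order $\sup_k(1+k)^s\sqrt{\lambda_k}$. Three levels attain this order, and two suffice for spaces of even functions.

iii. *Two levels:* Every RKHS contained in $\mathcal F^{(2)}$ lies on one two-level ladder.

iv. *Three levels:* For $d\ge3$, some rotation-invariant RKHS contained in $\mathcal F^{(3)}$ lies on no ladder.

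Section 2 fixes the definitions. Sections 3 and 4 establish (i) and (ii), and Section 5 establishes (iii) and (iv). Section 6 discusses earlier work. The proofs are in the appendices.

## 2. Background

### 2.1 Basic Notations and Definitions

Let $d\ge2$, $\mathbb S=\mathbb S^{d-1}$, $s=(d+2)/2$ and $\sigma(t)=\max\{t,0\}$. Functions on $\mathbb S$ are identified with their positively $1$-homogeneous extensions to $\mathbb R^d$. The constants $C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d$. In particular, they never depend on the depth.

The norm $\|\cdot\|_2$ refers to the uniform probability measure on $\mathbb S$. We write $\mathcal Y_k$ for the space of spherical harmonics of degree $k$ with this norm, $\Pi_k$ for the projection onto it, and $N_k\asymp(1+k)^{d-2}$ for its dimension. The Sobolev norm is given by $\|f\|_{H^s}^2=\sum_k(1+k)^{2s}\|\Pi_kf\|_2^2$.

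An RKHS $\mathcal H$ is *isotropic* if its kernel is a continuous function of $x\cdot x'$. The kernel then acts on $\mathcal Y_k$ by an eigenvalue $\lambda_k\ge0$, and $\|f\|_{\mathcal H}^2=\sum_k\lambda_k^{-1}\|\Pi_kf\|_2^2$.

### 2.2 Neural Hilbert Ladder (NHL)

For a probability measure $\mu$ on functions, let $\mathcal H_\mu$ be the RKHS with kernel $\int\sigma(h(x))\sigma(h(x'))\,\mu(dh)$. Let $\mathcal H^{(1)}\cong\mathbb R^d$ be the space of linear functions. An *$L$-level ladder* consists of spaces $\mathcal H^{(l+1)}=\mathcal H_{\mu^{(l)}}$, $1\le l<L$, where $\mu^{(l)}$ is a probability measure on $\mathcal H^{(l)}$. Its *price* is
$$P=\prod_{l=1}^{L-1}\Big(\int\|h\|_{\mathcal H^{(l)}}^2\,\mu^{(l)}(dh)\Big)^{1/2},$$
and we always require each factor to be finite. The NHL complexity is $\mathscr C^{(L)}(f)=\inf P\|f\|_{\mathcal H^{(L)}}$, with the infimum over all $L$-level ladders. The space $\mathcal F^{(L)}$ consists of the functions for which it is finite.

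For example, the last hidden layer of a finite bias-free NN with hidden weight matrices $W_1,\dots,W_{L-1}$ generates the top rung of a ladder with $P\le\prod_l\|W_l\|_{\mathrm F}$.

We will use two known results.

**Lemma 1 (Chen, 2024).**

(a) *A function $f$ belongs to $\mathcal H_\mu$ if and only if $f=\int\xi(h)\sigma(h)\,\mu(dh)$ for some $\xi\in L^2(\mu)$. Its norm is the least $\|\xi\|_{L^2(\mu)}$.*

(b) *If $\mu\ge t\mu'$ with $t>0$, then $\|\cdot\|_{\mathcal H_\mu}\le t^{-1/2}\|\cdot\|_{\mathcal H_{\mu'}}$.*

(c) *$\mathcal F^{(L)}$ is a quasi-Banach space under $\mathscr C^{(L)}$, and $\|f\|_\infty\le\mathscr C^{(L)}(f)$. Moreover, $\mathcal F^{(L)}\subseteq\mathcal F^{(L+1)}$.*

**Lemma 2 (Bach, 2017, Appendix D).** *Let $\mu_0$ be the uniform measure on linear functions of unit norm. Then $\mathcal H_0:=\mathcal H_{\mu_0}$ is isotropic, with $\lambda_k\asymp(1+k)^{-2s}$ if $k$ is even or $k=1$, and $\lambda_k=0$ otherwise.*

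The identity $z\cdot x=2d\int(z\cdot w)\sigma(w\cdot x)\,\mu_0(dw)$ also gives
$$\|z\cdot x\|_{\mathcal H_0}\le2\sqrt d\,|z|.\tag{1}$$

### 2.3 Two Costs of a Hilbert Space

**Definition 3.** The *adaptive cost* and the *frozen cost* of an RKHS $\mathcal H$ are
$$\mathscr A^{(L)}(\mathcal H)=\sup_{\|f\|_{\mathcal H}\le1}\ \inf_{\text{ladders}}P\|f\|_{\mathcal H^{(L)}},\qquad \mathscr P^{(L)}(\mathcal H)=\inf_{\text{ladders}}\ \sup_{\|f\|_{\mathcal H}\le1}P\|f\|_{\mathcal H^{(L)}}.$$
We say that $\mathcal H$ *lies on an $L$-level ladder* if $\mathscr P^{(L)}(\mathcal H)<\infty$.

In the adaptive cost the hidden layers may depend on the target, while in the frozen cost they are chosen first. Thus $\mathscr A^{(L)}\le\mathscr P^{(L)}$. By the closed graph theorem, $\mathcal H$ lies on a ladder exactly when it is a subset of the top rung of one. Chen's price $\mathscr D_2^{(L)}(\mathcal H)$ requires the top rung to equal $\mathcal H$, so our lower bounds on $\mathscr P^{(L)}$ apply to it as well.

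## 3. The Spectrum of a Ladder

### 3.1 Convex Functions

Our main analytic result concerns convex $1$-homogeneous functions, that is, support functions of compact convex sets.

**Theorem 4.** *If $g$ is convex and $1$-homogeneous on $\mathbb R^d$, then for every $k\ge0$,*
$$\|\Pi_kg\|_2\lesssim(1+k)^{-2}\sup_{\mathbb S}|g|.$$

By Lemma 2, the function $g(x)=\sigma(x_1)$ attains this rate at every even $k$.

The bound is the one that membership in $H^2$ would give. Yet $\sigma(x_1)$ does not even belong to $H^{3/2}$, so Sobolev regularity cannot give a rate better than $k^{-3/2}$. A convex function can have energy of order $k^{-3}$ in the degrees between $k$ and $2k$. The theorem says that no single degree can hold more than a constant times its share of that amount.

The proof is given in Appendices A.1 and A.2. We pair the Hessian of $g$ with a wave travelling in nearly one direction. Where the Hessian is dominated by that direction, conservation of momentum controls the wave. Elsewhere, the pairing is controlled by $(\operatorname{tr}D^2g)^2-|D^2g|^2$, which is non-negative by convexity and has bounded integral. A weight that collects the second kind of region over all scales joins the two estimates without a logarithmic loss.

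### 3.2 Ladders of Any Height

Let $\mathcal K$ be the set of differences $g_1-g_2$, where $g_1,g_2$ are convex, $1$-homogeneous and bounded by $1$ in absolute value on $\mathbb S$.

**Lemma 5.** *The set $\mathcal K$ is closed under $f\mapsto\sigma(f)$. In a ladder of any height $L\ge1$ and price $P$, every $f\in\mathcal H^{(L)}$ belongs to $P\|f\|_{\mathcal H^{(L)}}\,\mathcal K$.*

Combining this with Theorem 4 gives (i), together with a statement about kernels.

**Theorem 6.** *For every $L\ge2$ and $f\in\mathcal F^{(L)}$,*
$$\|\Pi_kf\|_2\lesssim(1+k)^{-2}\,\mathscr C^{(L)}(f).$$
*Moreover, let $\kappa$ be the kernel of the top rung of a ladder of price $P$. Then its rotation average $\bar\kappa(x,x')=\int_{O(d)}\kappa(Ox,Ox')\,dO$ has eigenvalues*
$$\bar\lambda_k\lesssim P^2(1+k)^{-2s}.$$

Both results are proved in Appendix A.3. They make no assumption on how the weights were obtained. After averaging over rotations, the last-layer kernel of any trained ReLU network is dominated, in the positive semi-definite order, by $CP^2$ times the kernel of $H^s$.

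## 4. The Price of an Isotropic RKHS

For an isotropic RKHS $\mathcal H$, the norm of the inclusion $\mathcal H\to H^s$ is
$$\Lambda(\mathcal H)=\sup_{k\ge0}\,(1+k)^s\sqrt{\lambda_k}\in[0,\infty].$$

**Theorem 7.** *Let $\mathcal H$ be isotropic.*

(a) *For every $L\ge2$, $\ \mathscr P^{(L)}(\mathcal H)\gtrsim\Lambda(\mathcal H)$.*

(b) *For every $L\ge3$, $\ \mathscr P^{(L)}(\mathcal H)\lesssim(2\sqrt d)^{L-3}\Lambda(\mathcal H)$.*

(c) *If $\mathcal H$ consists of even functions, then $\mathscr P^{(2)}(\mathcal H)\lesssim\Lambda(\mathcal H)$.*

*In particular, $\inf_L\mathscr P^{(L)}(\mathcal H)\asymp\Lambda(\mathcal H)$, and $\mathcal H$ lies on some ladder if and only if $\mathcal H\subseteq H^s$.*

The proof is given in Appendix B. This establishes (ii): there is a largest isotropic space on the ladders of each height $L\ge3$, and it is the same space for all of them. The eigenvalues need not be monotone or regular. For example, the frozen cost of the single eigenspace $\mathcal Y_k$ is of order $k^s$ at the best depth.

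## 5. Effect of Feature Learning

### 5.1 Two Levels

With one hidden layer, adapting the features to the target gains at most a constant factor in the worst case over a Hilbert ball. Isotropy is not needed.

**Theorem 8.** *Every RKHS $\mathcal H\subseteq\mathcal F^{(2)}$ satisfies*
$$\mathscr P^{(2)}(\mathcal H)\le\big(\sqrt\pi+\sqrt{2d}\big)\,\mathscr A^{(2)}(\mathcal H)<\infty.$$

This gives (iii). It follows from the little Grothendieck theorem, as shown in Appendix C.1.

### 5.2 Three Levels

With two hidden layers, the two costs separate.

**Theorem 9.** *Let $d\ge3$ and $\gamma=\frac{3(d-2)}{16d-12}\ge\frac1{12}$. For all $k\ge1$ and $L\ge2$,*
$$\mathscr A^{(3)}(\mathcal Y_k)\lesssim k^{s-\gamma},\qquad \mathscr A^{(L)}(\mathcal Y_k)\gtrsim k^{s-1/2}.$$

The proof, in Appendix C.2, expands a harmonic into wave packets. Only a few packets are large, and the first hidden layer builds these one at a time. The others are grouped by frequency, and the second hidden layer multiplies each carrier wave by its envelope.

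For $d\ge 3$ and even $k\ge2$, Theorems 7–9 give the following orders for the cost of $\mathcal Y_k$.

| | Frozen features | Adaptive features |
|---|---|---|
| $L=2$ | $k^s$ | $k^s$ |
| Best $L\ge3$ | $k^s$ | between $k^{s-1/2}$ and $k^{s-\gamma}$ |

Summing over a sparse sequence of degrees gives (iv); see Appendix C.3.

**Corollary 10.** *If $d\ge3$, there is an isotropic RKHS $\mathcal H\subseteq\mathcal F^{(3)}$ such that $\mathscr P^{(L)}(\mathcal H)=\infty$ for every $L$.*

Since the spaces $\mathcal F^{(L)}$ increase with $L$, the answer to our second question is positive only for $L=2$.

## 6. Related Works

**Kernels of deep NNs.** Bietti and Bach (2021) and Chen and Xu (2021) showed that depth does not enlarge the RKHSs of ReLU networks at Gaussian initialization. Their proofs rely on the explicit formula for the kernel. Theorems 6 and 7 are the counterpart for arbitrary weights of finite price, where no formula is available.

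**Function spaces of deep NNs.** Besides the NHL spaces, these include the neural tree spaces of E and Wojtowytsch (2020), the native spaces of Ongie and Parhi (2026) and the variation spaces of Nakhleh and Nowak (2026). The last work proves that depth changes the univariate ReLU class only by a constant factor, and deduces control of oscillation along lines. Our lower bound in Theorem 9 is an argument of this one-dimensional type. Such arguments bound the adaptive cost, so by the upper bound in Theorem 9 they cannot yield Theorem 7(a) for $d\ge3$. The proof of Lemma 5 uses the familiar representation of ReLU networks as differences of convex functions (Zhang et al., 2018).

**Depth separation.** Maiale (2026) showed that a second hidden layer lowers the norm needed to approximate Hölder balls, by letting the amplitude vary along each ridge. The multiplication step in Theorem 9 uses the same mechanism, with a smooth function applied to first-layer outputs as in E and Wojtowytsch (2020). Our targets are bounded only in $L^2$ and can have high peaks, which we control with the estimate of Sogge (1988). The ridge representation of the large packets is the Radon inversion used by Ongie et al. (2020).

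**Fixed versus learned features.** Barron (1993), Yehudai and Shamir (2019) and Domingo-Enrich and Mroueh (2021) separate fixed from learned features with one hidden layer. These results concern classes that are not Hilbert balls, or a prescribed kernel. Theorem 8 shows that against the best frozen layer, a Hilbert ball admits no unbounded separation of cost in fixed dimension.

**Average decay of Fourier transforms.** The closest analogue of Theorem 4 is the sharp spherical average decay of the Fourier transform of a convex *set*, due to Podkorytov (1991) in the plane and to Brandolini et al. (2003) in general; see also Iosevich et al. (2026). The separate treatment of normal and tangential directions goes back to that work. The Hessian of a convex *function*, however, can be singular on many hypersurfaces at many scales. The bound we know of for support functions is membership in $H^t$ for $t<3/2$ (see Kiderlen, 2008). Our momentum identity is the classical multiplier method (Morawetz, 1968). Bounded line integrals of a weight do not by themselves give a weighted estimate for waves (Cairo, 2025), and our proof makes further use of convexity.

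## 7. Conclusions

We determined, up to constants depending on the dimension, the least price of every isotropic RKHS over ladders of all heights. We also showed that every RKHS in the two-level space lies on a ladder, and that this fails from three levels on. Thus some benefits of depth cannot be stored in any frozen representation, even for a linear family of targets.

Our results are limited to ReLU and to fixed dimension, and we have not tracked how the constant in Theorem 4 depends on $d$. The exact exponent in Theorem 9 remains open, as does the classification of non-isotropic rungs.

## References

N. Aronszajn. Theory of reproducing kernels. *Trans. Amer. Math. Soc.*, 68, 1950.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inform. Theory*, 39, 1993.

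A. Bietti and F. Bach. Deep equals shallow for ReLU networks in kernel regimes. *ICLR*, 2021.

L. Brandolini, S. Hofmann and A. Iosevich. Sharp rate of average decay of the Fourier transform of a bounded set. *Geom. Funct. Anal.*, 13, 2003.

H. Cairo. A counterexample to the Mizohata–Takeuchi conjecture. arXiv:2502.06137, 2025.

L. Chen and S. Xu. Deep neural tangent kernel and Laplace kernel have the same RKHS. *ICLR*, 2021.

Z. Chen. Neural Hilbert ladders: multi-layer neural networks in function space. *JMLR*, 25, 2024.

C. Domingo-Enrich and Y. Mroueh. Separation results between fixed-kernel and feature-learning probability metrics. arXiv:2106.05739, 2021.

W. E and S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. *CSIAM Trans. Appl. Math.*, 1, 2020.

A. Iosevich, A. Merlo and M. Mourgoglou. Sharp decay of the spherical averages of the Fourier transform of open sets. arXiv:2611.04426, 2026.

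M. Kiderlen. Stability results for convex bodies in geometric tomography. *Indiana Univ. Math. J.*, 57, 2008.

F. P. Maiale. Depth separation for norm-constrained ReLU networks and a conjecture of Yang and Zhou. arXiv:2612.20642, 2026.

C. S. Morawetz. Time decay for the nonlinear Klein–Gordon equation. *Proc. Roy. Soc. A*, 306, 1968.

J. Nakhleh and R. D. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546, 2026.

G. Ongie and R. Parhi. Representation costs in data science: foundations and the quasi-Banach spaces of deep neural networks. arXiv:2606.14954, 2026.

G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

G. Pisier. Grothendieck's theorem, past and present. *Bull. Amer. Math. Soc.*, 49, 2012.

A. N. Podkorytov. The asymptotic of a Fourier transform on a convex curve. *Vestnik Leningrad Univ. Math.*, 24, 1991.

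C. D. Sogge. Concerning the $L^p$ norm of spectral clusters for second-order elliptic operators on compact manifolds. *J. Funct. Anal.*, 77, 1988.

G. Yehudai and O. Shamir. On the power and limitations of random features for understanding neural networks. *NeurIPS*, 2019.

L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## Appendix A. Supplementary Materials for Section 3

Put $n=d-1$ and $\mathbb T=\mathbb R^n/\mathbb Z^n$. In Appendices A.1 and A.2, unmarked integrals are over $\mathbb T$ and $\|\cdot\|$ is the norm of $L^2(\mathbb T)$. Functions on $\mathbb T$ are convolved as periodic functions on $\mathbb R^n$. For symmetric matrices we write $B:B'=\operatorname{tr}(BB')$, $|B|^2=B:B$ and $B[z]=z^\top Bz$.

### A.1 Proof of Theorem 4

We deduce the theorem from the following statement, which is proved in Appendix A.2.

**Proposition 11.** *There is $\eta=\eta(n)>0$ with the following property. Let $G$ be a smooth real symmetric matrix field on $\mathbb T$ with $\|G-I\|_{\mathrm{op}}\le\eta$ everywhere. Let $f$ be a real function on $\mathbb T$ such that $f(y)+|y|^2/4$ is convex on $\mathbb R^n$. Suppose that $R\ge1$ and that a smooth function $v$ satisfies*
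$$\|D^jv\|\le R^j\quad(j=0,1,2),\qquad\|\operatorname{div}(G\nabla v)+R^2v\|\le R.\tag{2}$$
*Then $\big|\int\partial f\,\partial'v\big|\le C(n,G)$ for any two coordinate derivatives $\partial,\partial'$.*

Assume that $|g|\le1$ on $\mathbb S$. Being sublinear, $g$ is $1$-Lipschitz. The case $k=0$ is trivial, so let $k\ge1$, let $Y\in\mathcal Y_k$ have unit norm, and put $R^2=k(k+d-2)$. With spherical gradients,
$$R^2\int_{\mathbb S}gY=\int_{\mathbb S}\nabla g\cdot\nabla Y,$$
and it suffices to show that the right-hand side is $O(1)$.

Split this integral by a fixed smooth partition of unity. After a rotation, each piece is supported in the chart $x=(y,1)/\sqrt{1+|y|^2}$, $|y|\le t$, where $t=t(n)<1/8$ is small. The inverse metric in this chart is $(1+|y|^2)(I+yy^\top)$. For small $t$, it agrees on $|y|\le2t$ with a fixed field $G$ as in the proposition.

The function $g(y,1)$ is convex and $1$-Lipschitz. Multiply it by a non-negative smooth cutoff that equals $1$ on $|y|\le2t$ and is supported in $|y|<1/2$. The product has Hessian at least $-CI$, so a fixed small multiple $f$ of its periodization is admissible in the proposition.

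Since $g(x)=g(y,1)/\sqrt{1+|y|^2}$, each piece of the integral is a finite sum of terms
$$\int\chi\,\partial f\,\partial'Y\qquad\text{and}\qquad\int\chi f\,\partial'Y,$$
with fixed smooth functions $\chi$ supported in $|y|\le t$. Terms of the second kind are $O(1)$ after integration by parts. Terms of the first kind equal $\int\partial f\,\partial'(\chi Y)+O(1)$. The spherical Laplacian differs from $\operatorname{div}(G\nabla)$ by a first-order operator, and $\|Y\|_{H^j}\lesssim R^j$. Hence a fixed multiple of $\chi Y$ satisfies (2), and the proposition completes the proof. ∎

### A.2 Proof of Proposition 11

Constants in this subsection may depend on $n$ and $G$. A number $\varepsilon=\varepsilon(n)\le1/8$ will be fixed in Appendix A.2.3, and we set $\eta=\varepsilon/(8\sqrt n)$.

Periodicity and $D^2f\succeq-I/2$ imply $|\partial f|\le1/2$. By mollification we may assume that $f$ is smooth. We may also assume that $R\ge4/\varepsilon$, since otherwise the claim follows from the Cauchy–Schwarz inequality.

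**Reduction to one direction.** Choose finitely many smooth functions $\psi_1,\psi_2,\dots$ on $\mathbb R^n$, each supported in a ball $B(\theta,\varepsilon)$ with $|\theta|=1$, whose sum equals $1$ on $\{||\xi|-1|\le\varepsilon/2\}$. Let $\psi_0=1-\sum_{a\ge1}\psi_a$. Define $u_a$ by multiplying the coefficient of $e^{i\xi\cdot y}$ in $v$ by $\psi_a(\xi/R)$.

By Schur's test, the commutator of such a multiplier with a Lipschitz function has norm $O(1/R)$ on $L^2$. Hence every $u_a$ satisfies (2) up to a constant.

On the spectrum of $u_0$ we have $||\xi|^2-R^2|\ge\frac\varepsilon4(|\xi|^2+R^2)$. Therefore
$$\tfrac\varepsilon4\|(R^2-\Delta)u_0\|\le\|(\Delta+R^2)u_0\|\le\tfrac\varepsilon8\|\Delta u_0\|+CR.$$
It follows that $\|(R^2-\Delta)u_0\|\lesssim R$ and $\|\nabla u_0\|\lesssim1$, so $u_0$ contributes $O(1)$.

It remains to treat one function $u=u_a$, $a\ge1$. Its spectrum lies in $B(R\theta,1/r_0)$, where $r_0:=1/(\varepsilon R)\le1/4$. Define
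$$V=R^{-1}G\nabla u,\qquad S=\operatorname{Re}(V\bar V^\top),\qquad U=|u|^2+|V|^2,\qquad e=\operatorname{div}V+Ru.$$
Then $S\succeq0$, $\int U\lesssim1$ and $\|e\|\lesssim1$.

**The Hessian at scale $r$.** Let $\phi_r(y)=c_nr(r^2+|y|^2)^{-(n+1)/2}$ be the Poisson kernel. Any convolution $F$ of $\phi_r$ with a non-negative function satisfies
$$|D^iF|\lesssim r^{-i}F\quad(i\le3),\qquad F(y)\le(1+|y-y'|/r)^{n+1}F(y'),\tag{3}$$
because $\phi_r$ does. Set
$$A=I+D^2f\succeq I/2,\qquad A_r=\phi_r*A,\qquad\rho_r=\operatorname{tr}A_r.$$
The region where the direction $\theta$ does not dominate is recorded by
$$E_r=\{A_r[\theta]\le\rho_r/2\},\qquad\nu_r=\phi_r*(\rho_r\mathbf 1_{E_r}).$$
For $B\succeq0$, define
$$\tau(B)=\min\{B[z]:|z|=1,\ z\cdot\theta\ge1/2\}.$$
This function is concave, monotone and $1$-homogeneous.

**Lemma 12.** $\big|\int\partial f\,\partial'u\big|\lesssim\int|u|\,\tau(A_{r_0})$.

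**Lemma 13.** *For $r\ge r_0$, we have* (a) $\rho_r\le4A_r[\theta]+C\nu_r$ *and* (b) $\int\tau(A_{r_0})\,\nu_r\lesssim1$.

**Scales and weights.** Let $r_j=2^jr_0$, and choose $J$ with $1/2<r_J\le1$. For $0\le j<J$, put
$$\delta_j=2^{-\lfloor\min(j,\,J-1-j)/2\rfloor},\qquad\ell_j=r_{j+1}/\delta_j.$$
Then $\ell_j\in\{r_{j+1},\dots,r_J\}$, and $\ell_j$ is non-decreasing in $j$. Since both $r_{j+1}$ and $2^{-j}$ are at most $\delta_j^2$,
$$\ell_j\le\delta_j,\qquad\frac{r_j}{\ell_j}\le\delta_j,\qquad\frac{\ell_j}{Rr_j^2}\le\delta_j,\qquad\sum_{j<J}\delta_j^{1/4}\lesssim1.\tag{4}$$
Define the weights
$$w_j=\Big(1+\sum_{j\le i<J}\delta_i^{1/4}\nu_{\ell_i}\Big)^{-1},$$
so that $w_j\le w_{j+1}\le1$, and $w_j=1$ for $j\ge J$. For $j<J$, the function $1/w_j$ satisfies (3) with $r=\ell_j$, and hence so does $w_j$.

Fix a smooth radial probability density $\varphi$ that is supported in the unit ball and positive on $|y|\le1/2$. Write $\varphi_r=r^{-n}\varphi(\cdot/r)$, and set
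$$I_j=\int w_j\,(\varphi_{r_j}*A):S,\qquad M_j=\sup_{i\ge j}I_i,\qquad K_j=\int w_j\,\rho_{\ell_j}\,U.$$

**Lemma 14.** *For $0\le j<J$, $\ K_j\lesssim M_{j+1}+\delta_j^{-1/4}$.*

**Lemma 15.** *For $0\le j<J$, $\ I_j\le I_{j+1}+C\delta_j^{1/2}(K_j+1)$.*

**Main proof.** Since $A\succeq0$ and $\int\operatorname{tr}A=n$, we have $\varphi_r*A\preceq CI$ for all $r\ge1/2$. Hence $M_J\lesssim1$. Lemmas 14 and 15 give
$$M_j\le\big(1+C\delta_j^{1/2}\big)M_{j+1}+C\delta_j^{1/4}.$$
By (4), iteration yields $M_1\lesssim1$. As $\delta_0=1$, Lemma 14 then gives $K_0\lesssim1$.

By Lemma 13(b) and (4), $\int\tau(A_{r_0})/w_0\lesssim1$. Also $\ell_0=2r_0$, so $\tau(A_{r_0})\le\rho_{r_0}\le2^n\rho_{\ell_0}$. The Cauchy–Schwarz inequality now gives
$$\int|u|\,\tau(A_{r_0})\le\Big(\int\frac{\tau(A_{r_0})}{w_0}\Big)^{1/2}(2^nK_0)^{1/2}\lesssim1.$$
Lemma 12 completes the proof. ∎

#### A.2.1 Proof of Lemma 12

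Let $\tilde\psi$ be smooth, equal to $1$ on $B(-\theta,\varepsilon)$ and supported in $B(-\theta,1/4)$. Then $\int\partial f\,\partial'u=-\int uF$, where $F$ is the image of $\partial\partial'f$ under the multiplier $\tilde\psi(\xi/R)$.

Write $\partial\partial'=\partial_a\partial_b$, and let $z$ be a unit vector with $z\cdot\theta\ge1/2$. On the support of $\tilde\psi$ we have $|\xi\cdot z|\ge1/4$. Thus the functions
$$m_z(\xi)=\tilde\psi(\xi)\,\xi_a\xi_b/(\xi\cdot z)^2$$
are smooth and compactly supported, uniformly in $z$, and vanish at the origin. The function $F$ is also the image of $A[z]=1+\partial_z^2f$ under the multiplier $m_z(\xi/R)$. The kernel of this multiplier is bounded in absolute value by $C\phi_{r_0}$.

Since $A[z]\ge0$, we obtain $|F|\lesssim A_{r_0}[z]$ pointwise. Minimizing over $z$ at each point proves the lemma. ∎

#### A.2.2 Proof of Lemma 13

(a) Suppose that $A_r[\theta]<\rho_r/4$ at a point $y$. By (3), there is $c=c(n)>0$ such that $B(y,cr)\subseteq E_r$ and $\rho_r\ge\rho_r(y)/2$ on this ball. Hence $\nu_r(y)\gtrsim\rho_r(y)$.

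(b) We first claim that if $B\succeq0$ has trace $\rho>0$ and $B[\theta]\le\rho/2$, then
$$\rho\,\tau(B)\le2(\rho^2-|B|^2).\tag{5}$$
Let $b$ be the top eigenvalue of $B$. Since $\rho^2-|B|^2\ge\rho(\rho-b)$, it suffices to show that $\tau(B)\le2(\rho-b)$.

If $b\le3\rho/4$, this follows from $\tau(B)\le B[\theta]\le\rho/2$. Otherwise, a unit top eigenvector $z_0$ satisfies $(z_0\cdot\theta)^2\le2/3$. The normalized projection $z$ of $\theta$ onto $z_0^\perp$ then has $z\cdot\theta\ge1/\sqrt3$ and $B[z]\le\rho-b$. This proves (5).

Next, $\phi_r*\phi_{r_0}=\phi_{r+r_0}\le2\phi_r$. Concavity and monotonicity of $\tau$ give $\phi_r*\tau(A_{r_0})\le2\tau(A_r)$. Since $\rho_r^2-|A_r|^2\ge0$ everywhere, (5) yields
$$\int\tau(A_{r_0})\,\nu_r\le2\int_{E_r}\rho_r\,\tau(A_r)\le4\int(\rho_r^2-|A_r|^2)=4(n^2-n).$$
The last equality uses $\int(\Delta F)^2=\int|D^2F|^2$ for the periodic function $F=\phi_r*f$. ∎

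#### A.2.3 Proof of Lemma 14

Write $\ell=\ell_j$ and $\omega=w_j\rho_\ell$. By (3),
$$\omega(y)\le(1+|y-y'|/r_0)^{2n+2}\,\omega(y').$$
Because the spectrum of $u$ lies in $B(R\theta,1/r_0)$, we have
$$R^{-1}\nabla u-i\theta u=\varepsilon\,\Gamma*u,\qquad\Gamma(y)=e^{iR\theta\cdot y}\,r_0^{-n}\,\Gamma_0(y/r_0),$$
where $\Gamma_0$ is a vector-valued Schwartz function depending only on $n$. Minkowski's inequality and $\|G-I\|_{\mathrm{op}}\le\varepsilon$ therefore give
$$\|V-i\theta u\|_{L^2(\omega)}\le C_n\,\varepsilon\,\|u\|_{L^2(\omega)},$$
with $C_n$ depending only on $n$. We now fix $\varepsilon=\min\{1/8,\,1/(4C_n)\}$. In particular, $K_j\lesssim\int\omega|u|^2$.

Pointwise, $A_\ell[\theta]\,|u|^2\le2A_\ell:S+2\rho_\ell|V-i\theta u|^2$. Combining this with Lemma 13(a) and $w_j\nu_\ell\le\delta_j^{-1/4}$, we get
$$\int\omega|u|^2\le8\int w_j\,A_\ell:S+\frac12\int\omega|u|^2+C\delta_j^{-1/4}.$$
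The middle term can be moved to the left.

Finally, $\phi_\ell\lesssim\sum_{i\ge0}2^{-i}\varphi_{2^i\ell}$. Each $2^i\ell$ equals $r_m$ for some $m\ge j+1$, and $w_j\le w_m$. Since $A$ and $S$ are positive semi-definite, $\int w_jA_\ell:S\lesssim M_{j+1}$. ∎

#### A.2.4 Proof of Lemma 15

We drop the index $j$ from $r_j,\ell_j,\delta_j,w_j$, and put
$$b=(\varphi_r-\varphi_{2r})*f,\qquad\beta=\min\{1,\ell\rho_\ell\}.$$
Since $w\le w_{j+1}$, we have $I_j\le I_{j+1}+\int w\,D^2b:S$. We must bound the last integral.

**Size of $b$.** We claim that
$$|D^ib|\lesssim r^{1-i}\beta\qquad(0\le i\le3).\tag{6}$$
The bound with $1$ in place of $\beta$ holds because $f$ is Lipschitz. For the other bound, fix $y_0$ and consider
$$F(y)=f(y)-f(y_0)-\nabla f(y_0)\cdot(y-y_0)+\tfrac12|y-y_0|^2.$$
This function is convex and non-negative, and $\Delta F=\operatorname{tr}A$. Its mean $m(t)$ over the sphere of radius $t$ about $y_0$ is convex in $t$, with $m(0)=0$. For $t\le2r\le\ell$, the divergence theorem gives
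$$m(t)\le t\,m'(\ell)\lesssim r\,\ell^{1-n}\int_{B(y_0,\ell)}\operatorname{tr}A\lesssim r\ell\rho_\ell(y_0).$$
Convolution with $\varphi_r-\varphi_{2r}$ annihilates affine functions, so $|D^ib(y_0)|\lesssim r^{-i}(r\ell\rho_\ell(y_0)+r^2)$. As $\rho_\ell\ge1/2$, this proves (6).

**Conservation of momentum.** Let $Q=R^{-1}V\cdot\nabla\bar u$, which is real. Differentiating and using $\operatorname{div}V=e-Ru$, we find
$$\operatorname{Re}\big((\bar V\cdot\nabla)V\big)=\tfrac12G\nabla Q+O(U),\qquad\operatorname{Re}(V\operatorname{div}\bar V)=-\tfrac12G\nabla|u|^2+O(\sqrt U|e|).$$
The sum of the two left-hand sides is $\operatorname{div}S$. Expanding $\operatorname{div}(\bar uV)$ as well, we obtain
$$\operatorname{div}S=\tfrac12G\nabla(Q-|u|^2)+O(U+\sqrt U|e|),\qquad Q-|u|^2=R^{-1}\operatorname{Re}\big(\operatorname{div}(\bar uV)-\bar ue\big).$$
For any smooth real vector field $X$, integrating these identities by parts gives
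$$\Big|\int S:DX\Big|\lesssim\int\Big(|X|+\frac{|DX|+|D^2X|}R\Big)U+\int\Big(|X|+\frac{|DX|}R\Big)\sqrt U\,|e|.\tag{7}$$

**Choice of the vector field.** Take $X=w\nabla b-b\nabla w$. Since $S$ is symmetric,
$$w\,D^2b:S=S:DX+b\,D^2w:S.$$
By (3) and (6), we have $|D^iX|\lesssim r^{-i}w\beta$ for $i\le2$, and $|b\,D^2w|\lesssim r\ell^{-2}w\beta$. Using (7) and $Rr\ge1$,
$$\Big|\int w\,D^2b:S\Big|\lesssim\Big(1+\frac1{Rr^2}+\frac r{\ell^2}\Big)\int w\beta U+\int w\beta\sqrt U\,|e|.$$
By $\beta\le\ell\rho_\ell$ and (4), the first term is at most $3\delta K_j$. For the second, $w\beta\le\sqrt{w\beta}\le\sqrt{\delta w\rho_\ell}$, so it is at most $\delta^{1/2}K_j^{1/2}\|e\|$. Both are $O(\delta^{1/2}(K_j+1))$. ∎

### A.3 Proofs of Lemma 5 and Theorem 6

The set $\mathcal K$ is convex and symmetric, and it is compact in $C(\mathbb S)$ by the Arzelà–Ascoli theorem. It is closed under $\sigma$ because
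$$\sigma(g_1-g_2)=\max\{g_1,g_2\}-g_2.$$

Let $P_l$ be the price of the first $l$ levels, with $P_1=1$. The second claim of Lemma 5 is clear for linear functions. Suppose it holds at level $l$, and write $f\in\mathcal H^{(l+1)}$ as in Lemma 1(a) with $\xi$ of least norm. Since $\mathcal K$ is closed, convex and symmetric,
$$f\in\Big(P_l\int|\xi(h)|\,\|h\|_{\mathcal H^{(l)}}\,\mu^{(l)}(dh)\Big)\mathcal K\subseteq P_{l+1}\|f\|_{\mathcal H^{(l+1)}}\,\mathcal K.$$
This proves Lemma 5.

The first claim of Theorem 6 now follows from Theorem 4. For the second, averaging over rotations preserves the trace of the kernel on $\mathcal Y_k$. Hence
$$N_k\bar\lambda_k=\int\|\Pi_k\sigma(h)\|_2^2\,\mu^{(L-1)}(dh)\lesssim(1+k)^{-4}P_{L-1}^2\int\|h\|_{\mathcal H^{(L-1)}}^2\,\mu^{(L-1)}(dh)=(1+k)^{-4}P^2.$$
Dividing by $N_k\asymp(1+k)^{d-2}$ completes the proof. ∎

## Appendix B. Supplementary Materials for Section 4

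### B.1 Proof of Theorem 7

(a) Suppose that $\|\cdot\|_{\mathcal H^{(L)}}\le c\|\cdot\|_{\mathcal H}$ for a ladder with price $P$ and top kernel $\kappa$. Then $c^2\kappa-\kappa_{\mathcal H}$ is positive semi-definite (Aronszajn, 1950), and so is its rotation average $c^2\bar\kappa-\kappa_{\mathcal H}$. By Theorem 6, $\lambda_k\lesssim c^2P^2(1+k)^{-2s}$. That is, $\Lambda(\mathcal H)\lesssim cP$.

(b) Take $\mu^{(1)}=\dots=\mu^{(L-2)}=\mu_0$, which is allowed by (1). Let $\mu^{(L-1)}$ be the law of the function $z\cdot x-b|x|$, where $z\in\mathbb S$ and $b\in[-1,1]$ are independent and uniform. These functions have norm $O(1)$ in $\mathcal H_0$, so the price is $O((2\sqrt d)^{L-3})$. It remains to show that the top kernel, which is isotropic, has eigenvalues $\gtrsim(1+k)^{-2s}$.

For $k=0,1$, the eigenvalues are positive, because $\Pi_k\sigma(z\cdot x-b)\ne0$ for $b$ near $-1$. For $a,a'\in[-1,1]$, direct integration gives
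$$\int_{-1}^1\sigma(a-b)\sigma(a'-b)\,db=\tfrac1{12}|a-a'|^3+(\text{a cubic polynomial in }a,a').$$
Averaging over $z$ shows that the top kernel is $c|x-x'|^3$ plus an affine function of $x\cdot x'$, with $c>0$. For $k\ge2$, apply the Funk–Hecke and Rodrigues formulas and integrate by parts $k$ times. Up to positive factors depending only on $d$, the eigenvalue is
$$\frac{2^{-k}\,\Gamma(k-\frac32)}{\Gamma(k+\frac{d-1}2)}\int_{-1}^1(1-t)^{d/2}(1+t)^{k+\frac{d-3}2}\,dt\ \asymp\ \frac{\Gamma(k-\frac32)}{\Gamma(k+d+\frac12)}\ \asymp\ k^{-2s}.$$

(c) Take $\mu^{(1)}=\mu_0$ and apply Lemma 2. ∎

## Appendix C. Supplementary Materials for Section 5

### C.1 Proof of Theorem 8

By Lemma 1(c) and the closed graph theorem for quasi-Banach spaces, $a:=\mathscr A^{(2)}(\mathcal H)$ is finite.

By Lemma 1(a) and homogeneity, each $f\in\mathcal H$ can be written as $\int_{\mathbb S}\sigma(z\cdot x)\,\nu(dz)$, where the total variation of $\nu$ is at most any given number above $a\|f\|_{\mathcal H}$. Since $\sigma(t)=(|t|+t)/2$, the odd part of $f$ is $\frac12v\cdot x$ with $|v|\le a\|f\|_{\mathcal H}$. By (1), it has norm at most $\sqrt d\,a\|f\|_{\mathcal H}$ in $\mathcal H_0$.

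The even part of $f$ is represented by the even part of $\nu$. This even measure is determined by $f$, because the eigenvalues in Lemma 2 are non-zero at even degrees. Call it $Tf$. Then $T$ is linear and $\|Tf\|_{\mathrm{TV}}\le a\|f\|_{\mathcal H}$.

The little Grothendieck theorem (Pisier, 2012, Section 5) states that for every bounded operator $T^*$ from $C(\mathbb S)$ to a real Hilbert space, there is a probability measure $\mu$ such that
$$\|T^*F\|\le\sqrt{\pi/2}\,\|T^*\|\,\|F\|_{L^2(\mu)}\qquad\text{for all }F\in C(\mathbb S).$$
Apply it to the operator defined by $\langle T^*F,f\rangle_{\mathcal H}=\int F\,d(Tf)$. By duality, $Tf=\xi_f\,\mu$ with $\|\xi_f\|_{L^2(\mu)}\le\sqrt{\pi/2}\,a\|f\|_{\mathcal H}$. This bounds the norm of the even part of $f$ in $\mathcal H_\mu$.

The measure $(\mu+\mu_0)/2$ defines a ladder of price $1$. Lemma 1(b) and the triangle inequality give the stated bound. ∎

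### C.2 Proof of Theorem 9

#### C.2.1 The Upper Bound

Let $n=d-1\ge2$, so that $s=(n+3)/2$, and write $\langle t\rangle=(1+|t|^2)^{1/2}$. We use the estimate of Sogge (1988):
$$\|Y\|_p\lesssim k^{1/p}\|Y\|_2\quad\text{for }Y\in\mathcal Y_k,\qquad p=\frac{2(n+1)}{n-1}.$$

**Localization.** Fix $Y\in\mathcal Y_k$ of unit norm, and write $x=(x',x_d)$. By a partition of unity, rotation invariance and the quasi-triangle inequality, it suffices to bound $\mathscr C^{(3)}(\chi Y)$. Here $\chi$ is a fixed smooth function supported where $x_d>0$ and $x'/x_d\in[-1,1]^n$.

For bounded $F$ on $\mathbb R^n$, put $F^\sharp(x)=|x_d|\,F(x'/x_d)$, with value $0$ when $x_d=0$. Then $\chi Y=\mathbf 1_{x_d>0}\,f^\sharp$ for a smooth $f$ supported in $[-1,1]^n$. Infinitesimal rotations map $\mathcal Y_k$ to itself with norm $O(k)$ and span each tangent space. Therefore, for each fixed $j$,
$$\|D^jf\|_{L^2}\lesssim k^j,\qquad\|D^jf\|_{L^p}\lesssim k^{j+1/p}.\tag{8}$$

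**Wave packets.** Put $M=k^{(n-1)/(8n+2)}$ and $\omega=k/M\ge1$. Choose a real smooth $\psi$ supported in $[-1,1]^n$ with $\sum_{q\in\mathbb Z^n}\psi(y-q)^2=1$, and let $\psi_q(y)=\psi(\omega y-q)$. Expanding $\psi_qf$ in a Fourier series on the cube of side $2\pi/\omega$ centered at $q/\omega$ gives
$$f=\sum_{q,m\in\mathbb Z^n}c_{q,m}\,\psi_q(y)\,e^{i\omega m\cdot y}.$$
The windows that occur have $|q|\lesssim\omega$ and are supported in $[-3,3]^n$.

Applying $(1-k^{-2}\Delta)^{n+2}$ to $\psi_qf$ multiplies $c_{q,m}$ by $\langle m/M\rangle^{2n+4}$. On each cube, use $\|\cdot\|_{\ell^t}\le\|\cdot\|_{\ell^2}$, Parseval's identity and Hölder's inequality. Summing over $q$, we obtain for $t\in\{2,p\}$
$$\big\|\big(\langle m/M\rangle^{2n+4}c_{q,m}\big)_{q,m}\big\|_{\ell^t}\lesssim\omega^{n/t}\sum_{j\le2n+4}k^{-j}\|D^jf\|_{L^t}.$$
Let $\alpha_m$ and $\beta_m$ be the $\ell^2$ and $\ell^p$ norms of $(c_{q,m})_q$. By (8) and Hölder's inequality in $m$,
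$$\sum_m\alpha_m\lesssim k^{n/2},\qquad\sum_m\langle m/M\rangle^2\beta_m\lesssim M^{n-n/p}\,\omega^{n/p}\,k^{1/p}.\tag{9}$$

Set $t_m=\omega^{-1/p}\beta_m$, and call $c_{q,m}$ *large* if $|c_{q,m}|>t_m$. For each $m$ with $\beta_m>0$, the absolute values of the large coefficients sum to at most $t_m^{1-p}\beta_m^p=\omega t_m$. Write
$$f=f_*+\sum_mg_m\,e^{i\omega m\cdot y},$$
where $f_*$ collects the large terms and $g_m$ is the sum of $c_{q,m}\psi_q$ over the remaining $q$. The windows have bounded overlap, so interpolation between integer Sobolev norms gives
$$|g_m|\le3^nt_m,\qquad\|g_m\|_{H^s(\mathbb R^n)}\lesssim\omega^{s-n/2}\alpha_m=\omega^{3/2}\alpha_m.$$

**The second level.** We place four families of functions in four spaces $\mathcal H_\mu$. Real and imaginary parts are treated separately, and we use $|t|=\sigma(t)+\sigma(-t)$.

1. Each $g_m^\sharp$ is even and supported in a fixed compact set away from $\{x_d=0\}$. By Lemma 2, its norm in $\mathcal H_0$ is $O(\omega^{3/2}\alpha_m)$.

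2. The functions $|x_d|$ and $\sigma(x_d)$ have norm $O(1)$ when $\mu$ is uniform on $\{\pm x_d\}$.

3. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-3,3]$ and supported in $[-4,4]$. For $1\le j\le n$, put $Z_{m,j}(y_j)=\zeta(y_j)e^{i\omega m_jy_j}$. Then
$$Z_{m,j}^\sharp(x)=\tfrac12\int_{-4}^4Z_{m,j}''(b)\,|x_j-bx_d|\,db.$$
This has norm $O(\omega^2\langle m\rangle^2)$ when $\mu$ is the law of $\pm(x_j-bx_d)$, with the sign, $j$ and $b\in[-4,4]$ uniform.

4. For a suitable probability measure $\mu$ on unit linear functions, $f_*^\sharp$ has norm $O\big(\sum_m\omega^2\langle m\rangle^2t_m\big)$.

To prove the fourth statement, use Fourier inversion in polar coordinates:
$$\psi(y)e^{im\cdot y}=\int_{\mathbb S^{n-1}}F_\theta(\theta\cdot y)\,d\theta,\qquad F_\theta(b)=c\int_{\mathbb R}|t|^{n-1}\hat\psi(t\theta-m)\,e^{itb}\,dt.$$
Since $n\ge2$, the first three derivatives of $|t|^{n+1}$ are $O(\langle t\rangle^{n+1})$. Three integrations by parts give
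$$\langle b\rangle^3|F_\theta''(b)|\lesssim\int_{\mathbb R}\langle t\rangle^{n+1}\langle t\theta-m\rangle^{-n-3}\,dt,$$
and hence $\iint\langle b\rangle|F_\theta''(b)|\,db\,d\theta\lesssim\langle m\rangle^2$. Both $F_\theta$ and $F_\theta'$ vanish at $\pm\infty$, so $F_\theta(a)=\frac12\int|a-b|F_\theta''(b)\,db$. Substituting $\omega y-q$ for $y$, we get
$$(\psi_qe^{i\omega m\cdot y})^\sharp(x)=\tfrac12e^{im\cdot q}\iint F_\theta''(b)\,\big|\omega\,\theta\cdot x'-(b+\theta\cdot q)x_d\big|\,db\,d\theta.$$
The linear function in the integrand has norm $O(\omega\langle b\rangle)$. Each packet is therefore an integral of unit neurons against a measure of mass $O(\omega\langle m\rangle^2)$. Sum these measures over the large coefficients and let $\mu$ be the normalized total variation. This proves the fourth statement.

Let $\mu^{(1)}$ be the average of the four measures. Its second moment is $O(1)$. By Lemma 1(b), all four bounds hold in $\mathcal H^{(2)}=\mathcal H_{\mu^{(1)}}$.

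**The third level.** On the cone $\{|a_0|,\dots,|a_n|,|b|\le c\}$ in $\mathbb C^{n+1}\times\mathbb R^2\cong\mathbb R^{2n+4}$, define
$$\Phi(a_0,\dots,a_n,b,c)=\operatorname{Re}(a_0\cdots a_n)\,b/c^{n+1},\qquad\Phi(0)=0.$$
The cone meets the unit sphere in a compact subset of $\{c>0\}$. Hence $\Phi$ extends to an even $1$-homogeneous function that is smooth away from the origin. By Lemmas 1(a) and 2 in dimension $2n+4$, we have $\Phi(a)=\int\xi(z)\sigma(z\cdot a)\,dz$ for a fixed $\xi\in L^2(\mathbb S^{2n+3})$.

Consequently, when the arguments of $\Phi$ are functions in $\mathcal H^{(2)}$, the result equals $\int\sigma(h)\,\nu(dh)$ for a signed measure $\nu$ on the unit sphere of $\mathcal H^{(2)}$. The mass of $\nu$ is at most $C$ times the sum of the norms of the arguments.

Put $T_m=3^nt_m$ and $T=\sum_m\omega t_m\ge\|f_*\|_\infty$. The arguments below lie in the cone at every $x$, and
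$$\mathbf 1_{x_d>0}\operatorname{Re}(g_me^{i\omega m\cdot y})^\sharp=\Phi\big(g_m^\sharp,\ T_mZ_{m,1}^\sharp,\dots,T_mZ_{m,n}^\sharp,\ T_m\sigma(x_d),\ T_m|x_d|\big),$$
$$\mathbf 1_{x_d>0}\operatorname{Re}f_*^\sharp=\Phi\big(f_*^\sharp,\ T|x_d|,\dots,T|x_d|,\ T\sigma(x_d),\ T|x_d|\big).$$
These functions sum to $\chi Y$. Add their representing measures, and let $\mu^{(2)}$ be the normalized total variation of the sum. This gives
$$\mathscr C^{(3)}(\chi Y)\lesssim\sum_m\big(\omega^2\langle m\rangle^2t_m+\omega^{3/2}\alpha_m\big).$$
By $\omega\langle m\rangle\le k\langle m/M\rangle$ and (9), the right-hand side is at most a constant times
$$k^{2+1/p}\,\omega^{(n-1)/p}M^{n-n/p}+\omega^{3/2}k^{n/2}=k^s\Big(k^{-1/p}M^{\frac{5n-1}{2n+2}}+M^{-3/2}\Big).$$
With our choice of $M$, both terms in the parentheses equal $k^{-3(n-1)/(16n+4)}=k^{-\gamma}$. ∎

#### C.2.2 The Lower Bound

Restrict all functions to a great circle parameterized by arc length, and write $\hat f(j)$ for the Fourier coefficients. A convex $1$-homogeneous $g$ satisfies $g''+g\ge0$ on the circle, so $|1-j^2|\,|\hat g(j)|\le\hat g(0)$. By Lemma 5,
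$$j^2|\hat f(j)|\le4\,\mathscr C^{(L)}(f).$$

Let $b_j$ be the squared norm of the functional $Y\mapsto\hat Y(j)$ on the complexification of $\mathcal Y_k$. Then $j^4b_j\lesssim\mathscr A^{(L)}(\mathcal Y_k)^2$, and $b_j=0$ for $|j|>k$.

For an orthonormal basis $(Y_i)$ of $\mathcal Y_k$, rotation invariance gives $\sum_iY_i^2=N_k$ and $\sum_i(Y_i')^2=N_k\,k(k+d-2)/(d-1)$ along the circle. By Parseval's identity, $\sum_jb_j=N_k$ and $\sum_jj^2b_j\gtrsim k^2N_k$. The Cauchy–Schwarz inequality then gives $\sum_jj^4b_j\gtrsim k^4N_k$.

The last sum has at most $2k+1$ non-zero terms. Hence $\mathscr A^{(L)}(\mathcal Y_k)^2\gtrsim k^3N_k\asymp k^{2s-1}$. ∎

### C.3 Proof of Corollary 10

Let $k_j=2^{j^2}$ for $j\ge1$. Set $\lambda_{k_j}=k_j^{\gamma-2s}$, and let all other eigenvalues be zero. Since $\sum_k\lambda_kN_k<\infty$, this defines an isotropic RKHS $\mathcal H$. It has $\Lambda(\mathcal H)=\infty$, so by Theorem 7(a) it lies on no ladder.

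If $\|f\|_{\mathcal H}\le1$, then $\|\Pi_{k_j}f\|_2\le k_j^{\gamma/2-s}$. Theorem 9 gives $\mathscr C^{(3)}(\Pi_{k_j}f)\lesssim2^{-\gamma j^2/2}$. With $K$ the constant in the quasi-triangle inequality,
$$\mathscr C^{(3)}\Big(\sum_{j=a}^b\Pi_{k_j}f\Big)\lesssim\sum_{j\ge a}K^j\,2^{-\gamma j^2/2},$$
which tends to $0$ as $a\to\infty$. By Lemma 1(c), the series $\sum_j\Pi_{k_j}f$ converges in $\mathcal F^{(3)}$, and its limit is $f$. Thus $\mathcal H\subseteq\mathcal F^{(3)}$. ∎
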